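\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}{Assumption}

\title{Deriving the power series of the NTK via a single induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
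\maketitle

\begin{abstract}
Under unit variance initialization, Murray, Jin, Bowman and Mont\'ufar expanded the Neural Tangent Kernel (NTK) of a deep, infinitely wide network as a power series, with coefficients computed recursively from the Hermite coefficients of the activation. We give a half-page proof of this expansion under the same assumptions. It consists of a comparison of polynomial degrees and one induction, in which we multiply out and collect powers of the input correlation. The proof also shows that the original recurrence needs a different initial value when the first layer has a bias. Finally, we solve the recurrence: under a mild regularity condition, each coefficient is an expected number of vertices in a branching process.
\end{abstract}

\section{Introduction}
Very wide neural networks can often be analyzed as kernel methods. The relevant kernel is the Neural Tangent Kernel (NTK) of \citet{jacot}, whose eigenvalues set the speed at which gradient descent fits each component of a target function. For a deep network the NTK is given by nested Gaussian integrals, and its spectrum is hard to read from this description.

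\citet{murray} addressed this difficulty by writing the NTK on the sphere as a power series in the inner product of its inputs. Their main result, Theorem 3.1 of that paper, states that the series converges absolutely and that its coefficients are nonnegative and obey explicit recurrences. From the series they obtain bounds on the effective rank and on the decay of the eigenvalues.

Their proof passes through four lemmas. It rewrites the kernel in terms of square roots of positive semidefinite matrices, tracks the diagonals of these matrices, imports a matrix Hermite expansion, and expands two auxiliary kernels. A further induction then combines the expansions by Mertens' theorem. Here we show that one scalar lemma and one induction suffice, and that no formula for the Hermite polynomials is needed.

\subsection{Contributions}
In Appendix~\ref{app:proof} we give a short, self-contained proof of the expansion, stated here as Theorem~\ref{thm:main}. It covers every depth, every activation allowed by \citet{murray}, and every input correlation in $[-1,1]$. We also obtain the following.
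\begin{itemize}[leftmargin=*]
\item In Observation~\ref{obs:bias} we note that, with a first layer bias, the coefficients printed by \citet{murray} belong to a slightly different kernel. The same induction proves both their formula for that kernel and the corrected formula for the NTK.
\item In Theorem~\ref{thm:tree} and Corollary~\ref{cor:ratio} we replace the recurrences by one expectation and deduce two-sided bounds on the coefficients at every depth. These results are not used in the proof of Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Related work}
\textbf{Neural Tangent Kernel (NTK):} the layerwise recursion for the NTK is due to \citet{jacot}. Series expansions for deep ReLU kernels were used by \citet{bietti} and \citet{chen}, and \citet{han} treated homogeneous dual kernels. \citet{holz} work with a scalar form of the recursion on the sphere that includes the first layer bias. The coefficient recurrences studied here are those of \citet{murray}.

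\textbf{Hermite Expansion:} the plan of expanding one layer in Hermite polynomials and then composing layers is due to \citet{daniely}, and we keep it. The Gaussian identity behind it is classical. It is commonly derived from the Hermite generating function \citep[Chapter 11]{odonnell} or from Mehler's formula \citep{liang}; \citet{murray} take a matrix version from \citet{nguyen}. The degree argument we use instead is also known. It comes from the theory of Lancaster distributions, see \citet{diaconis} and \citet[Lemmas 2.1 and 2.2]{papadatos}.

\textbf{Branching Processes:} \citet{liang} observed that the squared Hermite coefficients of a normalized activation form a probability distribution, and that the deep Gaussian process kernel is the generating function of a Galton--Watson process. Their work is the closest to ours in method: total mass one is also what drives our convergence argument. Section~\ref{sec:tree} extends their interpretation to the NTK.

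\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$ and $[j,k]=\{j,\dots,k\}$. The symbol $\delta_{p=c}$ is the indicator of $p=c$, and $0^0=1$. The matrix $\mA^{\odot p}$ is obtained by raising each entry of $\mA$ to the power $p$. Summation indices with no stated range run over the nonnegative integers.

\subsection{Hermite Expansion}
Let $\gamma$ be the standard Gaussian density. The normalized Hermite polynomials $h_k=(-1)^k\gamma^{(k)}/(\sqrt{k!}\,\gamma)$ are an orthonormal basis of $L^2(\reals,\gamma)$, and $h_k$ has degree $k$ \citep[Chapter 11]{odonnell}. These are the only two properties used for Theorem~\ref{thm:main}. They imply that $h_k$ is orthogonal to every polynomial of degree less than $k$. We write $\mu_k(f)$ for the coefficient of $h_k$ in the expansion of $f\in L^2(\reals,\gamma)$.

\subsection{NTK Parametrization}
Let $\mX\in\reals^{n\times d}$ have rows $\vx_1,\dots,\vx_n$. A network with activation $\phi$, hidden widths $m_1,\dots,m_L$ and output width $m_{L+1}=1$ has preactivations
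\[
g^{(1)}(\vx)=\gamma_w\mW^{(1)}\vx+\gamma_b\vb^{(1)},\qquad
g^{(l)}(\vx)=\frac{\sigma_w}{\sqrt{m_{l-1}}}\mW^{(l)}\phi\big(g^{(l-1)}(\vx)\big)+\sigma_b\vb^{(l)}
\]
for $l\in[2,L+1]$, where $\gamma_w,\sigma_w>0$ and $\gamma_b,\sigma_b\ge0$. We adopt the two assumptions of \citet{murray}.

\begin{assumption}\label{as:init}
The entries of the $\mW^{(l)}$ and $\vb^{(l)}$ are independent standard Gaussians. The derivative $\phi'$ exists almost everywhere, and $\phi,\phi'\in L^2(\reals,\gamma)$. The hidden widths tend to infinity one after another, starting with $m_1$.
\end{assumption}

\begin{assumption}\label{as:unit}
The $\vx_i$ are unit vectors, $\gamma_w^2+\gamma_b^2=1$, and $\sigma_w^2\EE_{Z\sim\cN(0,1)}[\phi(Z)^2]+\sigma_b^2=1$.
\end{assumption}

The Gaussian process kernel $\Sigma^{(l)}$ and the NTK $\Theta^{(l)}$, evaluated at unit vectors $\vx,\vy$, are given by
\begin{equation}\label{eq:rec}
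\begin{aligned}
\Sigma^{(1)}&=\Theta^{(1)}=\gamma_b^2+\gamma_w^2\langle\vx,\vy\rangle,\\
\Sigma^{(l)}&=\sigma_b^2+\sigma_w^2\,\EE[\phi(U)\phi(V)],\\
\Theta^{(l)}&=\Sigma^{(l)}+\Theta^{(l-1)}\sigma_w^2\,\EE[\phi'(U)\phi'(V)].
\end{aligned}
\end{equation}
Here $(U,V)$ is a centered Gaussian pair with variances $\Sigma^{(l-1)}(\vx,\vx)$ and $\Sigma^{(l-1)}(\vy,\vy)$ and covariance $\Sigma^{(l-1)}(\vx,\vy)$. The NTK matrix $\mK_l$ has entries $\frac1n\Theta^{(l)}(\vx_i,\vx_j)$.

Recursion \eqref{eq:rec} is also the starting point of \citet{murray}.\footnote{Their recursion, like \eqref{eq:rec}, describes preactivations with a bias in every layer, although their displayed network has no output bias. Removing that bias subtracts $\sigma_b^2$ from $\Theta^{(L+1)}$, and so changes only its constant coefficient.} They quote it from \citet[Theorem 1]{jacot}, where it is stated for Lipschitz activations. For completeness, Appendix~\ref{app:background} verifies it under Assumptions~\ref{as:init} and~\ref{as:unit} alone.

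\section{Expanding the NTK as a power series}\label{sec:series}
The activation enters the expansion through the two sequences
\[
a_k=\sigma_w^2\mu_k^2(\phi)+\delta_{k=0}\sigma_b^2,\qquad \dot a_k=\sigma_w^2\mu_k^2(\phi').
\]
Following \citet{murray}, for a sequence $\bar c=(c_j)_{j\ge0}$ we put
\begin{equation}\label{eq:F}
F(p,k,\bar c)=\sum_{j_1+\dots+j_k=p}c_{j_1}\cdots c_{j_k}.
\end{equation}
For $k=0$ the only tuple is the empty one, with sum $0$ and product $1$, so $F(p,0,\bar c)=\delta_{p=0}$. The following theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}[\citealp{murray}, with the first layer bias corrected]\label{thm:main}
Let Assumptions~\ref{as:init} and~\ref{as:unit} hold. Set $\alpha_{p,1}=\kappa_{p,1}=\delta_{p=0}\gamma_b^2+\delta_{p=1}\gamma_w^2$, write $\bar\alpha_l=(\alpha_{p,l})_{p\ge0}$, and for $l\in[2,L+1]$ define
\begin{equation}\label{eq:coeffs}
\begin{gathered}
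\alpha_{p,l}=\sum_k a_kF(p,k,\bar\alpha_{l-1}),\qquad
\upsilon_{p,l}=\sum_k \dot a_kF(p,k,\bar\alpha_{l-1}),\\
\kappa_{p,l}=\alpha_{p,l}+\sum_{q=0}^p\kappa_{q,l-1}\upsilon_{p-q,l}.
\end{gathered}
\end{equation}
These numbers are finite and nonnegative, and for every $l\in[L+1]$
\[
n\mK_l=\sum_{p=0}^\infty\kappa_{p,l}\,(\mX\mX^T)^{\odot p},
\]
with absolute convergence in each entry.
\end{theorem}

\citet{murray} state the theorem with $\alpha_{p,2}=a_p$ and $\upsilon_{p,2}=\dot a_p$, and with all other recurrences as above. If $\gamma_b=0$ then $F(p,k,\bar\alpha_1)=\delta_{p=k}$, and the two statements are identical. If $\gamma_b>0$ a correction is unavoidable, as we verify in Appendix~\ref{app:bias}.

\begin{observation}\label{obs:bias}
For $\gamma_b>0$, the choice $\alpha_{p,2}=a_p$, $\upsilon_{p,2}=\dot a_p$ does not in general give the NTK. With this choice, all conclusions of Theorem~\ref{thm:main} hold instead for the kernel obtained from \eqref{eq:rec} by setting $\Sigma^{(1)}=\langle\vx,\vy\rangle$ and leaving $\Theta^{(1)}$ unchanged.
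\end{observation}

The proof of Theorem~\ref{thm:main} has two steps. First, a comparison of degrees turns both expectations in \eqref{eq:rec} into power series in $\Sigma^{(l-1)}$. Second, we insert the series of the previous layer, multiply out, and collect powers of $\rho=\langle\vx,\vy\rangle$. The side conditions all come from the case $\rho=1$ of the identity being proved. That case gives the unit variances needed in the first step, the bound that permits the second step, and the absolute convergence claimed in the theorem.

Table~\ref{tab:compare} compares this argument with the original. We know of no other published proof of the full statement, so the table also includes the shortest one we can assemble from \citet{daniely} and \citet{liang}. Relative to that route, we dispense with the special function identity and with the separate expansion of the derivative kernel.

\begin{table}[ht]
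\footnotesize\centering
\caption{Steps leading from recursion \eqref{eq:rec} to the power series. Lemma numbers refer to \citet{murray}.}\label{tab:compare}
\medskip
\begin{tabular}{|p{2.2cm}|p{4.3cm}|p{3.5cm}|p{3.2cm}|}
\hline
 & Original proof & Dual activation route & This paper\\ \hline
Setup & Matrix square roots (A.1), induction for the diagonal (A.2) & Normalized scalar kernels & Case $\rho=1$ of the induction hypothesis\\ \hline
Gaussian expectation & Imported matrix expansion (B.1) & Generating function or Mehler's formula & Comparison of degrees\\ \hline
Coefficients & Two compositions of series (B.2), then an induction with Mertens' theorem & Two compositions of series, then a product of series & One collection of terms\\ \hline
\end{tabular}
\end{table}

\section{Analyzing the coefficients via a branching process}\label{sec:tree}
In this section we solve the recurrences \eqref{eq:coeffs}. We use the additional regularity condition of \citet{murray}, which holds for ReLU and Tanh among others.

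\begin{assumption}\label{as:ac}
The activation $\phi$ is locally absolutely continuous and grows at most polynomially.
\end{assumption}

By Parseval's identity and Assumption~\ref{as:unit}, $(a_k)_{k\ge0}$ is a probability distribution. Grow a random tree of depth $l$ from one root, with all vertices reproducing independently. A vertex in generations $0,\dots,l-2$ has $k$ children with probability $a_k$. A vertex in generation $l-1$ has one child with probability $\gamma_w^2$ and none otherwise. Let $Z_h$ be the size of generation $h$.

\begin{theorem}\label{thm:tree}
Under Assumptions~\ref{as:init}, \ref{as:unit} and~\ref{as:ac}, for all $l\in[L+1]$ and $p\ge0$,
\[
\alpha_{p,l}=\PP(Z_l=p),\qquad \kappa_{p,l}=\EE\big[(Z_0+\dots+Z_{l-1})\,\delta_{Z_l=p}\big].
\]
\end{theorem}

For networks without biases the first identity is due to \citet{liang}. The second says that the NTK is obtained by weighting each tree by its number of vertices before the last generation. Bounds on this number give bounds on the coefficients.

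\begin{corollary}\label{cor:ratio}
In the setting of Theorem~\ref{thm:tree}, suppose $\gamma_b=0$ and $a_0=0$. Then for $l\ge2$ and $p\ge1$,
\[
(p+l-1)\,\alpha_{p,l}\le\kappa_{p,l}\le\big(1+(l-1)p\big)\,\alpha_{p,l}.
\]
\end{corollary}

When $a_0=0$ and $(a_k)_{k\ge1}$ is geometric, \citet[Appendix B.4]{murray} obtain $\kappa_{p,l}=O(p^{2l-3}\alpha_{p,l})$. For $\gamma_b=0$, Corollary~\ref{cor:ratio} shows that the ratio has order exactly $p$ at each fixed depth, and it needs no assumption on the rate of decay. Both results of this section are proved in Appendix~\ref{app:tree}.

\section{Conclusion}
The power series of the NTK follows from the orthogonality of the Hermite polynomials and one rearrangement of absolutely convergent sums. Treating every layer alike also accounts for the first layer bias. A natural next step is to use Theorem~\ref{thm:tree} to study the decay of the coefficients when $a_0>0$, where the generation sizes need not increase.

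\appendix
\section*{Appendix}
There are three appendices.
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:background} justifies recursion \eqref{eq:rec}. A reader who takes the recursion as given, as the original proof does, may skip it.
\item Appendix~\ref{app:series} contains the proof of Theorem~\ref{thm:main}, followed by that of Observation~\ref{obs:bias}.
\item Appendix~\ref{app:tree} contains the proofs for Section~\ref{sec:tree}.
\end{itemize}

\section{Background material}\label{app:background}
We follow the layerwise argument of \citet{jacot}, but use convergence in total variation so that no continuity of $\phi'$ is required. Fix unit vectors $\vx,\vy$, and let $\mA_l$ be the $2\times2$ matrix of $\Sigma^{(l)}$ on these two points. Assumption~\ref{as:unit} keeps its diagonal equal to one, so the expectations in \eqref{eq:rec} are finite by Cauchy--Schwarz. With $\theta$ the vector of all parameters, put
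\[
\tilde\Theta^{(l)}_{ij}=\big\langle\nabla_\theta g_i^{(l)}(\vx),\nabla_\theta g_j^{(l)}(\vy)\big\rangle.
\]
A distance or a probability tends to zero in the sequential limit if its $\limsup_{m_{l-1}}\cdots\limsup_{m_1}$ is zero.

\begin{lemma}
Let Assumptions~\ref{as:init} and~\ref{as:unit} hold, and fix $l\in[L+1]$ and $m_l$. In the sequential limit,
\begin{enumerate}[label=(\roman*)]
\item the law of $\big(g^{(l)}_i(\vx),g^{(l)}_i(\vy)\big)_{i\in[m_l]}$ tends to $\cN(0,\mA_l)^{\otimes m_l}$ in total variation;
\item the gradients exist with probability tending to one, and $\tilde\Theta^{(l)}_{ij}\to\delta_{i=j}\Theta^{(l)}(\vx,\vy)$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims hold exactly for $l=1$. Assume them for $l-1$, and write $m=m_{l-1}$, $u_r=g_r^{(l-1)}(\vx)$ and $v_r=g_r^{(l-1)}(\vy)$. Given the earlier layers, the pairs at layer $l$ are independent with law $\cN(0,\hat\mA)$, where
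\[
\hat\mA=\frac1m\sum_{r=1}^m\mM_r,\qquad
\mM_r=\sigma_b^2\mathbf 1_{2\times2}+\sigma_w^2\vz_r\vz_r^T,\qquad
\vz_r=(\phi(u_r),\phi(v_r))^T,
\]
and $\mathbf 1_{2\times 2}$ is the all-ones matrix. Whenever the derivatives on the right exist, the chain rule gives
\[
\tilde\Theta^{(l)}_{ij}=\delta_{i=j}[\hat\mA]_{12}+\frac{\sigma_w^2}{m}\sum_{r,t=1}^m W^{(l)}_{ir}W^{(l)}_{jt}\phi'(u_r)\phi'(v_t)\,\tilde\Theta^{(l-1)}_{rt}.
\]

First keep $m$ fixed and let the earlier widths grow. Total variation distance does not increase under measurable maps, and the parameters of layer $l$ are independent of the earlier ones. So by (i) for $l-1$, all $\phi'(u_r)$ and $\phi'(v_t)$ exist with probability tending to one and are bounded in probability. By (ii) for $l-1$, we may therefore replace $\tilde\Theta^{(l-1)}_{rt}$ by $\delta_{r=t}\Theta^{(l-1)}$, with an error vanishing in probability. By (i) again, we may then take the $(u_r,v_r)$ to be independent with law $\cN(0,\mA_{l-1})$.

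Now let $m\to\infty$. Both $\hat\mA$ and the remaining sum are averages of i.i.d.\ integrable terms, and $\EE[W^{(l)}_{ir}W^{(l)}_{jr}]=\delta_{i=j}$. The law of large numbers gives (ii), and also $\hat\mA\to\mA_l$ almost surely. Each $\mM_r$ is positive semidefinite with mean $\mA_l$, so it almost surely vanishes on the null space of $\mA_l$. Hence $\cN(0,\hat\mA)$ is supported on the range of $\mA_l$. On that range it eventually has a density, which converges pointwise to the density of $\cN(0,\mA_l)$. Scheff\'e's lemma gives convergence of the $m_l$-fold products in total variation. Averaging over $\hat\mA$ gives (i), by bounded convergence.
\end{proof}

\section{Expanding the NTK as a power series}\label{app:series}

\subsection{Deriving the power series}\label{app:proof}
We begin with the classical Gaussian identity.

\begin{lemma}\label{lem:gauss}
Let $U,V\sim\cN(0,1)$ be jointly Gaussian with correlation $s\in[-1,1]$. For every $f\in L^2(\reals,\gamma)$,
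\[
\EE[f(U)f(V)]=\sum_k\mu_k^2(f)\,s^k .
\]
\end{lemma}

\begin{proof}
We may write $U=sV+\sqrt{1-s^2}\,Z$ with $Z\sim\cN(0,1)$ independent of $V$. Let $j\le k$. For fixed $Z$, the terms of degree $j$ in $h_j(U)-s^jh_j(V)$ cancel. What remains is a polynomial in $V$ of degree less than $k$, and so it is orthogonal to $h_k(V)$. Thus $\EE[h_j(U)h_k(V)]=\delta_{j=k}s^k$, and by symmetry this holds for $j>k$ too. The Hermite series of $f(U)$ and $f(V)$ converge in mean square, and taking their inner product gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parseval's identity and the assumptions give $\sum_ka_k=1$ and $\chi:=\sum_k\dot a_k<\infty$. Nonnegativity of the coefficients is clear from \eqref{eq:coeffs}. We show by induction on $l$ that, for all unit vectors $\vx,\vy$ and with $\rho=\langle\vx,\vy\rangle$,
\begin{equation}\label{eq:claim}
\Sigma^{(l)}=\sum_p\alpha_{p,l}\rho^p,\qquad
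\Theta^{(l)}=\sum_p\kappa_{p,l}\rho^p,\qquad
\sum_p\alpha_{p,l}=1,\qquad
\sum_p\kappa_{p,l}<\infty .
\end{equation}
Since $|\rho|\le1$, the expansion of $n\mK_l$ and its absolute convergence follow on taking $(\vx,\vy)=(\vx_i,\vx_j)$.

For $l=1$, \eqref{eq:claim} is the first line of \eqref{eq:rec} together with $\gamma_b^2+\gamma_w^2=1$. Assume \eqref{eq:claim} for $l-1$, and abbreviate $\alpha_j=\alpha_{j,l-1}$ and $\kappa_q=\kappa_{q,l-1}$. Its case $\rho=1$ says that $U$ and $V$ in \eqref{eq:rec} have variance one. So Lemma~\ref{lem:gauss} applies to $\phi$ and $\phi'$ with $s=\sum_j\alpha_j\rho^j$, and multiplying out gives
\[
\begin{aligned}
\Sigma^{(l)}&=\sum_ka_ks^k
&&=\sum_{k,\,j_1,\dots,j_k}a_k\,\alpha_{j_1}\cdots\alpha_{j_k}\,\rho^{\,j_1+\dots+j_k},\\
\Theta^{(l)}-\Sigma^{(l)}&=\Theta^{(l-1)}\sum_k\dot a_ks^k
&&=\sum_{q,\,k,\,j_1,\dots,j_k}\kappa_q\,\dot a_k\,\alpha_{j_1}\cdots\alpha_{j_k}\,\rho^{\,q+j_1+\dots+j_k}.
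\end{aligned}
\]
At $\rho=1$ the terms on the right are nonnegative. Because $\sum_j\alpha_j=1$, they total $1$ and $\chi\sum_q\kappa_q<\infty$ respectively. These terms dominate those at any other $\rho\in[-1,1]$. Both sums therefore converge absolutely, which justifies multiplying out and allows us to collect equal powers of $\rho$.

By \eqref{eq:F} and \eqref{eq:coeffs}, the coefficient of $\rho^p$ is $\alpha_{p,l}$ in the first line and $\sum_{q=0}^p\kappa_q\upsilon_{p-q,l}$ in the second. Here every $\upsilon_{p,l}$ is at most $\chi$, since $F(p,k,\bar\alpha_{l-1})\le(\sum_j\alpha_j)^k=1$. The first line and the sum of the two lines are the two series in \eqref{eq:claim}. The totals at $\rho=1$ give its last two assertions.
\end{proof}

\subsection{The first layer bias}\label{app:bias}

\begin{proof}[Proof of Observation~\ref{obs:bias}]
Take $\phi(z)=z$, $\sigma_w=1$, $\sigma_b=0$ and $\gamma_w^2=\gamma_b^2=\frac12$. Then \eqref{eq:rec} gives $\Sigma^{(2)}=\Sigma^{(1)}=\frac12(1+\rho)$ and $\Theta^{(2)}=1+\rho$. On the other hand $a_p=\delta_{p=1}$ and $\dot a_p=\delta_{p=0}$. The choice $\alpha_{p,2}=a_p$, $\upsilon_{p,2}=\dot a_p$ therefore yields $\frac12+\frac32\rho$, which differs from $\Theta^{(2)}$.

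For the second claim, set $\Sigma^{(1)}=\rho$ and $\alpha_{p,1}=\delta_{p=1}$, and keep $\Theta^{(1)}$ and $\kappa_{p,1}$. Then \eqref{eq:claim} still holds for $l=1$, and the induction step is unchanged. Now $F(p,k,\bar\alpha_1)=\delta_{p=k}$, so \eqref{eq:coeffs} gives $\alpha_{p,2}=a_p$ and $\upsilon_{p,2}=\dot a_p$.
\end{proof}

This modified kernel is, entry by entry, the one produced by the matrix recursion in Lemma A.1 of \citet{murray}. At the second layer that recursion applies $\phi$ and $\phi'$ to $\mX\vw$ with $\vw$ standard Gaussian, and the covariance $\mX\mX^T$ of this vector omits the bias.

\section{Analyzing the coefficients via a branching process}\label{app:tree}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The definition of $h_k$ gives $(h_k\gamma)'=-\sqrt{k+1}\,h_{k+1}\gamma$. Under Assumption~\ref{as:ac} we may integrate by parts with no boundary terms. This gives the standard relation $\mu_k(\phi')=\sqrt{k+1}\,\mu_{k+1}(\phi)$, and hence $\dot a_{k-1}=ka_k$ for $k\ge1$.

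Let $T=Z_0+\dots+Z_{l-1}$. For $l=1$ we have $T=1$, and both identities hold by definition. Let $l\ge2$ and assume them for $l-1$. Given that the root has $k$ children, their subtrees are independent trees of depth $l-1$. Write $(Z^{(i)},T^{(i)})$ for the last generation size and the vertex count $T$ of the $i$th subtree. Then $Z_l=\sum_{i=1}^kZ^{(i)}$ and $T=1+\sum_{i=1}^kT^{(i)}$. The first relation gives
\[
\PP(Z_l=p)=\sum_ka_kF(p,k,\bar\alpha_{l-1})=\alpha_{p,l}.
\]
In the second relation the $k$ subtrees contribute equally. Splitting according to the value $q$ of $Z^{(1)}$,
\[
\EE[T\,\delta_{Z_l=p}]
=\alpha_{p,l}+\sum_{k\ge1}ka_k\sum_{q=0}^p\kappa_{q,l-1}F(p-q,k-1,\bar\alpha_{l-1})
=\alpha_{p,l}+\sum_{q=0}^p\kappa_{q,l-1}\upsilon_{p-q,l},
\]
which is $\kappa_{p,l}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Each vertex in generations $0,\dots,l-2$ has at least one child, and each vertex in generation $l-1$ has exactly one. On the event $Z_l=p$ we thus have $1=Z_0\le Z_1\le\dots\le Z_{l-1}=p$. Hence $p+l-1\le T\le1+(l-1)p$ on this event, and Theorem~\ref{thm:tree} gives the claim.
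\end{proof}

\end{document}
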